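\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\fus}{fusionCite}
\DeclareMathOperator{\uni}{unionCite}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Gap}{\textsc{Gap Covering}}

\title{When Does fusionCite Protect the h-Index?\\ Approximability of Undoing Merges of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

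\begin{document}
\maketitle

\begin{abstract}
Researchers can raise their h-index by splitting merged articles in their publication profile. Van Bevern et al.\ suggested the citation measure $\fus$ as a defense, since it makes optimal splitting NP-hard. We determine how far this defense goes when each merged article has at most a constant number~$s$ of versions. If the number of splits is unlimited, or at most linear in the current h-index~$h_0$, then every problem variant has a polynomial-time approximation scheme. With a budget of $h_0^\beta$ splits, $1<\beta<2$, the opposite holds under the Almost-Exponential Time Hypothesis: no polynomial-time algorithm can tell profiles whose h-index can be multiplied by $s-\varepsilon$ from profiles whose h-index cannot be raised at all. The factor~$s$ is optimal. Under the same hypothesis, telling a nearly maximal gain from no gain is intractable for exactly those rational exponents $\beta>0$ that lie in $(0,1)\cup(1,2)$. The hardness results hold already for two versions per article and acyclic citation graphs.

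\bigskip
\noindent\emph{Keywords:} citation indices, article splitting, approximation schemes, hardness of approximation, Minimum $k$-Union
\end{abstract}

\section{Introduction}

Consider an author who has merged the preprint, conference, and journal versions of each of her articles in an online profile. Shortly before an evaluation, she separates some of them again, hoping for a larger h-index.\footnote{A profile has h-index at least $h$ if $h$ of its articles have $h$ or more citations each~\cite{Hir05}.} Can the operator of the platform count citations in a way that keeps her from finding profitable splits?

This question goes back to van Bevern, Komusiewicz, Molter, Niedermeier, Sorge, and Walsh~\cite{split}, whose model we use. Their work followed studies of manipulation by merging~\cite{KA13,merge,PE16}; Yang~\cite{Yang} later treated a different index in the same spirit. For the measure $\uni$ used by Google Scholar, they solve most splitting problems in linear time. For the measure $\fus$, which treats a merged article as one article also when it cites others, they prove NP-hardness and W[1]-hardness. They therefore recommend $\fus$.

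These hardness results concern finding the very best manipulation. As is well known from voting~\cite{FP10}, this may be a weak defense: an author who could double her h-index will be content with nearly doubling it. What matters is whether she can obtain \emph{most} of the available gain, or indeed \emph{any} of it. We are not aware of earlier approximation algorithms or gap hardness results for splitting under $\fus$.

Our main conclusion is that, for merges of bounded size, both extremes occur, and that the number of splits the author is willing to make decides between them. As this number grows, the problem is hard, then easy, then hard again, and finally easy. Here ``easy'' means that she can come arbitrarily close to the optimum. ``Hard'' means that, under a complexity assumption, she cannot even gain one point on profiles that allow almost the largest conceivable gain.

\paragraph{Models for splitting articles.}
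A \emph{profile} consists of a directed citation graph $D=(V,A)$, the set $W\subseteq V$ of the author's articles, and a partition $\cP$ of $W$ into \emph{parts}, which describes the current merges. Throughout, $s\geq2$ is an upper bound on the size of a part. A manipulation is a refinement $\cR$ of $\cP$; we call its members \emph{pieces}. There are three operations~\cite{split}.
\begin{description}
\item[Atomizing:] each part stays whole or is split into singletons.
\item[Extracting:] each part contains at most one piece that is not a singleton.
\item[Dividing:] every refinement is allowed.
\end{description}

\paragraph{Conservative and cautious splitting.}
Each operation has a \emph{conservative} variant, in which the \emph{cost} of $\cR$ is the number $|\cP\setminus\cR|$ of split parts. Extracting and dividing also have a \emph{cautious} variant, in which the cost is $|\cR|-|\cP|$. In these five variants the cost may not exceed a given \emph{budget}~$k$. Together with the three variants without budget, this makes eight problems. We call $\cR$ \emph{feasible} if it respects the operation and the budget.

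Let $h_0$ be the h-index of $\cP$ and let $\opt$ be the largest h-index of a feasible refinement, both under $\fus$. Let $p$ be the number of parts of size $s$ that the author can afford to atomize: $p=k$ in the conservative case, $p=\lfloor k/(s-1)\rfloor$ in the cautious case, and $p=\infty$ without budget. By Lemma~\ref{lem:gain} below, the \emph{gain} $\opt-h_0$ never exceeds
\[
  \Gamma:=(s-1)\bigl(\min\{p,h_0\}+1\bigr).
\]
For fixed $s$, we call a variant \emph{fully resistant} for a budget function $\kappa\colon\mathbb N\to\mathbb N$ if, for every $\varepsilon\in(0,1)$, no polynomial-time algorithm distinguishes
\[
  \opt=h_0\qquad\text{from}\qquad \opt\geq h_0+(1-\varepsilon)\Gamma
\]
on instances with $k=\kappa(h_0)$.

\paragraph{Our results.}
Table~\ref{tab} gives an overview. For fixed $s$ and $\varepsilon$, we find a manipulation within $\varepsilon\Gamma$ of the optimum in polynomial time if the budget is absent, of order $h_0$, or at least $s^3(h_0+1)^2$ (Theorem~\ref{thm:alg}). This yields an approximation scheme for every budget if the profile has $O(h_0)$ articles (Corollary~\ref{cor:ptas}). For comparison, in each data set of van Bevern et al.~\cite{split} the average number of articles is below five times the average h-index. The bound on $s$ cannot be dropped unless $\mathrm P=\mathrm{NP}$ (Proposition~\ref{prop:apx}).

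Assuming the Almost-Exponential Time Hypothesis (Almost-ETH), all five variants with budget are fully resistant for $k=\lfloor h_0^\beta\rfloor$ if $0<\beta<1$ or $1<\beta<2$ (Theorem~\ref{thm:hard}), and for no other rational $\beta>0$ (Corollary~\ref{cor:main}). In the second range, leaving the profile untouched is thus an asymptotically optimal approximation algorithm. This holds for each $s\geq2$, whereas the known reductions for budgets~\cite[Theorem~7 and Corollary~1]{split} use merges of unbounded size.

\begin{table}[t]
\caption{Approximability of splitting under $\fus$ for fixed $s\geq 2$ and fixed $\varepsilon,c>0$. Each row applies to all variants with such a budget. $\dagger$: assuming Almost-ETH. $\diamond$: alternatively, assuming the Small-Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$.}
\label{tab}
\centering\medskip
\begin{tabular}{lll}
\toprule
Budget $k$ & Result & \\
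\midrule
$h_0^\beta$, $0<\beta<1$ & fully resistant$^\dagger$ & Theorem~\ref{thm:hard}\\
$\Theta(h_0)$ & error $\varepsilon\Gamma$ in polynomial time & Theorem~\ref{thm:alg}\\
$h_0^\beta$, $1<\beta<2$ & fully resistant$^{\dagger,\diamond}$ & Theorem~\ref{thm:hard}\\
at least $ch_0^2$ & not fully resistant & Proposition~\ref{prop:quad}\\
at least $s^3(h_0+1)^2$, or none & error $\varepsilon\Gamma$ in polynomial time & Theorem~\ref{thm:alg}\\
\bottomrule
\end{tabular}
\end{table}

The range $0<\beta<1$ is derived from Manurangsi's theorem on \textsc{Densest $k$-Subgraph}~\cite{Man}. For the range $1<\beta<2$ we prove a hardness result for uniform hypergraphs (Theorem~\ref{thm:gap}). Under Almost-ETH, it is hard to tell whether some $r$ vertices contain $t$ hyperedges, or whether no $r/\eta$ vertices contain even an $\eta$-fraction of each of more than $\eta t$ hyperedges. This is \textsc{Minimum $k$-Union}~\cite{CDM17} with all three requirements relaxed by an arbitrary constant factor. The difficulty lies in partial containment, about which results for graphs say nothing: one endpoint is already half of an edge.

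\section{Preliminaries}

Let $n:=|V|$. For $R\subseteq W$, let $\ext(R)$ be the number of articles outside $W$ that cite an article in $R$. A set $R'$ \emph{cites} $R$ if there is an arc from $R'$ to $R$. The number of citations of a piece $R\in\cR$ is~\cite{merge}
\[
  \fus_\cR(R):=\ext(R)+\bigl|\{R'\in\cR\setminus\{R\}\mid R'\text{ cites }R\}\bigr|.
\]
The h-index of $\cR$ is the largest $h$ such that some $h$ pieces have at least $h$ citations each. We fix $h$ such pieces and call them \emph{counted}.

\begin{lemma}\label{lem:gain}
If a refinement $\cR$ of $\cP$ has h-index $h$, then $h\leq h_0+|\cR|-|\cP|$ and $h\leq sh_0+s-1$. In particular, $\opt-h_0\leq\Gamma$.
\end{lemma}
\begin{proof}
Let $e:=|\cR|-|\cP|$. A piece $R$ of a part $P$ satisfies $\fus_\cR(R)\leq\fus_\cP(P)+e$, and the counted pieces lie in at least $h-e$ parts. Hence $h_0\geq h-e$. Moreover, $\fus_\cR(R)\leq s\cdot\fus_\cP(P)+s-1$, and the counted pieces lie in at least $h/s$ parts. Hence $h_0\geq\lfloor h/s\rfloor$. Finally, $e\leq(s-1)(p+1)$ if $\cR$ is feasible.
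\end{proof}

\emph{Almost-ETH} states that there is no $\gamma>0$ for which \textsc{3-Sat} with $N$ variables can be solved in $O(2^{N^{1-\gamma}})$ time. Equivalently, $N$ may be the number of clauses~\cite[Lemma~4]{Man}. Manurangsi~\cite{Man} proposed it in place of the Exponential Time Hypothesis, whose refutation he reports; see also~\cite{KM26}. All our algorithms and reductions are deterministic.

We use the following three statements.
\begin{enumerate}
\item[(A)] \emph{Dinur's PCP theorem}~\cite{Din07}, as stated in~\cite[Theorem~6]{Man}. A 3-CNF formula with $m$ clauses can be turned in polynomial time into one with $m\log^{O(1)}m$ clauses in which each variable occurs a bounded number of times. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, then every assignment falsifies at least a fixed positive fraction of the new clauses.
\item[(B)] \emph{Manurangsi's theorem}~\cite[Theorem~1]{Man}, in a weak form. Assume Almost-ETH and let $\zeta>0$. No polynomial-time algorithm, given a graph and an integer $r$, distinguishes whether there is a clique on $r$ vertices or every set of $r$ vertices spans at most $\zeta\binom r2$ edges.
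\item[(C)] The \emph{Small-Set Expansion Hypothesis} (SSEH)~\cite{RS10} implies, for each $\zeta>0$, that the following is NP-hard. Given a $d$-regular graph and an integer $r$, distinguish whether some set of $r$ vertices spans at least $(1-\zeta)rd/2$ edges or every such set spans at most $\zeta rd/2$ edges.
\end{enumerate}

\section{Linear, quadratic, and unlimited budgets}

In this section we give the algorithms. The obstacle is that splitting one part changes the citations of many others, so we do not know which pieces to aim for. We show that, for suitable budgets, the citation counts of \emph{all} relevant pieces in an optimal solution can be estimated from a constant number of guesses.

\begin{theorem}\label{thm:alg}
Fix $s\geq2$ and $\varepsilon>0$. For each of the eight variants, a feasible refinement with h-index at least $\opt-\varepsilon\Gamma$ can be computed
\begin{enumerate}
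\item[i)] in polynomial time if there is no budget or if $k\geq s^3(h_0+1)^2$, and
\item[ii)] in $n^{O(k/(h_0+1)+(h_0+1)/k)}$ time for every budget $k\geq1$.
\end{enumerate}
\end{theorem}

We compare refinements with a reference partition $\cQ$. For variants with budget, $\cQ:=\cP$. For variants without budget, $\cQ$ is the partition into singletons. Let $\dist(\cR)$ be the number of parts of $\cP$ on which $\cR$ and $\cQ$ differ.

The next lemma follows the pattern of Arora, Karger, and Karpinski~\cite{AKK99} for dense problems: estimate, solve a linear program, round. The estimates come from the perceptron convergence argument~\cite{Nov62}. Barman~\cite{Bar15} enumerates sparse approximations in a related way.

\begin{lemma}\label{lem:core}
Fix $s$ and a rational $\varepsilon\in(0,1)$, and let $k\geq1$ if there is a budget. Given positive integers $b$ and $h$, one can list feasible refinements in $n^{O(b/h+h/b)}$ time such that the following holds. If some feasible $\cR^*$ has h-index at least $h$ and $\dist(\cR^*)\leq b$, then some listed refinement has h-index at least $h-(s+4)\varepsilon\min\{b,h\}$.
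\end{lemma}
\begin{proof}
Let $u:=\min\{b,h\}$, $\Delta:=\varepsilon u$, and $\rho:=bh/u^2=\max\{b/h,h/b\}$. If $\varepsilon^4u^2\leq4s^2h$, then $b=\rho u^2/h=O(\rho)$, and we list all feasible $\cR$ with $\dist(\cR)\leq b$. So assume
\begin{equation}\label{eq:large}
  \varepsilon^4u^2>4s^2h .
\end{equation}
Since $u\leq h$, this implies $s\leq\Delta\leq h$.

A \emph{candidate} is a nonempty subset of a part; there are at most $2^sn$ of them. For a candidate $R$ in a part $P$, let $f_R(\cR)$ be $\ext(R)$ plus the number of pieces of $\cR$ outside $P$ that cite $R$. If $R\in\cR$, then
\[
  f_R(\cR)\leq\fus_\cR(R)\leq f_R(\cR)+s-1 .
\]
Call $R$ \emph{safe} if at least $h$ parts other than $P$ cite it. A safe candidate has $f_R(\cR)\geq h$ for every $\cR$.

\smallskip\noindent\emph{Step 1: Estimating.}
Let $\chi(\cR)$ be the indicator vector of $\cR$, indexed by the candidates. Then $f_R(\cR)=\ext(R)+\langle a_R,\chi(\cR)\rangle$, where $a_R$ indicates the candidates outside $P$ that cite $R$. If $R$ is unsafe, then $\|a_R\|^2\leq2^sh$. The vector $z:=\chi(\cR^*)-\chi(\cQ)$ satisfies $\|z\|^2\leq2sb$.

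Start with $v=0$. While some unsafe $R$ has $|\langle a_R,z-v\rangle|>\Delta$, add $\pm\Delta a_R/(2^sh)$ to $v$, with the sign of this inner product. Each step lowers $\|z-v\|^2$ by at least $\Delta^2/(2^sh)$. Hence there are at most $2^{s+1}sbh/\Delta^2=O(\rho)$ steps. At the end,
\[
  \tilde f_R:=f_R(\cQ)+\langle a_R,v\rangle
\]
is within $\Delta$ of $f_R(\cR^*)$ for every unsafe $R$. The algorithm does not know $z$, so it tries all $n^{O(\rho)}$ sequences of candidates and signs. For each of them it runs Steps~2 and~3, unless the linear program below is infeasible. We analyze the correct sequence.

Call a candidate $R$ \emph{good} if it is safe or $\tilde f_R\geq h-2\Delta$. The counted pieces of $\cR^*$ are good because $s\leq\Delta$. Every unsafe good $R$ satisfies $f_R(\cR^*)\geq h-3\Delta$. Let $Z(\cR)$ be the number of good pieces of $\cR$.

\smallskip\noindent\emph{Step 2: The linear program.}
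We look for a probability distribution on the allowed partitions of each part. Choosing independently for all parts gives a random refinement $\cR$, and we require
\[
  \E\cost\leq k,\qquad \E\dist\leq b,\qquad \E Z\geq h,\qquad \E f_R\geq h-3\Delta
\]
for all unsafe good $R$. Without budget, the cost is omitted here and below. Up to a constant, each of these quantities is a sum with one term per part, so the constraints are linear. They are satisfied by $\cR^*$, so we find a solution in polynomial time.

Now modify the solution: independently with probability $\varepsilon$, reset each part to its state in $\cQ$. Each expectation moves by an $\varepsilon$-fraction towards its value at $\cQ$. From here on, expectations refer to the modified distribution. We have $\E\cost\leq(1-\varepsilon)k$ and $\E\dist\leq b$.

For unsafe $R$, fewer than $h$ parts contribute to $f_R$. Each contributes a term in $[0,s]$, and in expectation at most $b$ terms differ from their value at $\cQ$, both before and after the modification. Hence every unsafe good $R$ satisfies
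\[
  \E f_R\geq h-3\Delta-\varepsilon su=h-(s+3)\Delta
  \qquad\text{and}\qquad \Var f_R\leq s^2u .
\]
The terms of $Z$ also lie in $[0,s]$. Thus $\E Z\geq\max\{(1-\varepsilon)h,\,h-\varepsilon sb\}\geq h-s\Delta$. Put $\lambda:=\min\{1,h/\E Z\}$, so that $h-s\Delta\leq\lambda\E Z\leq h$. The variance of $\lambda Z$ is at most $s\lambda\E Z\leq sh$ and at most $s^2b$, and so at most $s^2u$.

\smallskip\noindent\emph{Step 3: Rounding.}
Consider
\[
  \Phi:=\frac{\cost}{k}+\frac{(\lambda Z-\lambda\E Z)^2}{\Delta^2}
  +\frac{\lambda}{\Delta^3}\sum_{R\text{ unsafe and good}}\mathbf 1[R\in\cR]\,(f_R-\E f_R)^2 .
\]
The event $R\in\cR$ depends only on the part containing $R$, and $f_R$ only on the other parts. They are therefore independent. With $\Delta\leq h$ and~\eqref{eq:large}, we get
\[
  \E\Phi\leq1-\varepsilon+\frac{s^2u}{\Delta^2}+\frac{hs^2u}{\Delta^3}
  \leq1-\varepsilon+\frac{2s^2h}{\varepsilon^3u^2}<1 .
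\]
After expanding the squares, $\Phi$ is a sum of polynomially many terms that depend on at most three parts each. So the method of conditional expectations finds, in polynomial time, a refinement $\cR$ with $\Phi(\cR)<1$. We list it if it is feasible.

All three summands of $\Phi(\cR)$ are less than one. By the first, $\cR$ is feasible. By the second, $\lambda Z>h-(s+1)\Delta$. By the third, the number $Z'$ of unsafe good pieces with $f_R\leq\E f_R-\Delta$ satisfies $\lambda Z'<\Delta$. Hence $Z-Z'\geq\lambda(Z-Z')>h-(s+2)\Delta$ pieces have at least $h-(s+4)\Delta$ citations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We apply Lemma~\ref{lem:core}, with accuracy at most $\varepsilon/(2s+8)$, for every $h$ with $h_0<h<s(h_0+1)$. We return the best refinement among $\cP$ and all listed ones. If $\opt>h_0$, then $h=\opt$ is among the values tried, by Lemma~\ref{lem:gain}.

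For ii), take $b:=k$. Every feasible refinement has $\dist\leq k$. The error bound follows from $\min\{k,\opt\}\leq2\Gamma$.

Without budget, take $b:=h$. In an optimal refinement, atomize every part that contains no counted piece. No counted piece loses a citation, so the result is optimal and has $\dist\leq\opt$. Again $\opt\leq2\Gamma$ gives the error bound.

If $k\geq s^3(h_0+1)^2$, then $\Gamma$ is the same as without budget. Ignore the budget and compute $\cR$ as before; let $h$ be its h-index. Keep the splits of $\cR$ on the parts that contain counted pieces. For each counted piece that is cited by fewer than $h$ other parts, keep them on those parts as well. Undo all remaining splits. Each counted piece still has at least $h$ citations, and at most $h^2$ parts are split. The cost is at most $(s-1)h^2\leq k$.
\end{proof}

\begin{corollary}\label{cor:ptas}
Fix $s$ and $C$. Maximizing the h-index has a polynomial-time approximation scheme on instances that have no budget or that satisfy $\min\{k,|W|\}\leq C(h_0+1)$ or $k\geq s^3(h_0+1)^2$.
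\end{corollary}
\begin{proof}
If $\opt\geq1$, then $\Gamma\leq2s\cdot\opt$, so Theorem~\ref{thm:alg} also gives arbitrarily small relative error. If $\min\{k,|W|\}\leq C(h_0+1)$, replace $k$ by this minimum, which does not change feasibility. If now $k\leq\varepsilon h_0/s$, then $\opt\leq(1+\varepsilon)h_0$ by Lemma~\ref{lem:gain}, and we return $\cP$. Otherwise the running time in Theorem~\ref{thm:alg}~ii) is polynomial.
\end{proof}

Quadratic budgets with a small constant still rule out full resistance.

\begin{proposition}\label{prop:quad}
Fix $s$ and $c\in(0,1]$, and let $\varepsilon:=c/(4s)$. If $k\geq ch_0^2$ and $\opt\geq h_0+(1-\varepsilon)\Gamma$, then a feasible refinement with h-index greater than $h_0$ can be found in polynomial time.
\end{proposition}
\begin{proof}
If $h_0$ is bounded by a constant, then so is $\Gamma$, and Theorem~\ref{thm:alg} gives an optimal solution in polynomial time. So let $h_0$ be large; then $\Gamma=(s-1)(h_0+1)$. Ignoring the budget, compute $\cR$ with h-index at least $h_0+(1-2\varepsilon)\Gamma$. This is greater than $h_0$ and at least $(1-2\varepsilon)sh_0$.

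Select $h_0+1$ counted pieces and keep the splits of their parts. A selected piece $R$ has $f_R(\cP)\geq(1-2\varepsilon)h_0-1$, since $\fus_\cR(R)\leq sf_R(\cP)+s-1$. Consider the other parts in which at least two pieces of $\cR$ cite $R$. Keep the splits on $\lceil2\varepsilon h_0\rceil+2$ of them, or on all of them if there are fewer. Undo every split that is not kept for any selected piece. Each selected piece then has at least $h_0+1$ citations. The cost is at most $s(h_0+1)(2\varepsilon h_0+4)\leq ch_0^2$.
\end{proof}

We close the section by showing that the bound on the size of merges is needed.

\begin{proposition}\label{prop:apx}
If $s$ is part of the input, then none of the three variants without budget has a polynomial-time approximation scheme, unless $\mathrm P=\mathrm{NP}$.
\end{proposition}
\begin{proof}
We reduce from \textsc{Maximum Independent Set} in cubic graphs, which has no such scheme unless $\mathrm P=\mathrm{NP}$~\cite{AK00}. Guess the optimum $h$, let $s:=\lceil h/3\rceil$, and order the vertices. For each vertex $v$, create a part $P_v=\{v_1,\dots,v_s\}$. For each edge $\{u,v\}$ with $u<v$ and each $i$, let $u_i$ cite $v_i$. Add citations from distinct articles outside $W$ until each $v_i$ has three.

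Keeping the parts of a maximum independent set and atomizing all others gives h-index at least $h$. Conversely, take a refinement with h-index $h'>5s/2+1$. Each counted piece has more than $5s/6$ articles, so each part contains at most one. Suppose that $P_u$ and $P_v$ both contain one for an edge with $u<v$. Then $P_u$ has fewer than $s/6+1$ pieces, so the counted piece in $P_v$ has fewer than $2s+s/6+1$ citations, a contradiction. We thus obtain an independent set of size $h'$. For large $h$, this applies to every $h'\geq0.9h$.
\end{proof}

\section{Partial covering}

We now isolate the problem behind our hardness results. Let $G=(X,Y,E)$ be a bipartite graph. For $S\subseteq X$, let $\cov(S,a)$ be the number of vertices in $Y$ with at least $a$ neighbors in $S$. For $0<\eta<1/2$, we define the following promise problem.

\medskip
\noindent\Gap$(\eta)$\\
\textbf{Input:} A bipartite graph $G=(X,Y,E)$ and positive integers $r,t,d$ in unary.\\
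\textbf{Yes:} Some $S\subseteq X$ with $|S|\leq r$ has $\cov(S,(1-\eta)d)\geq t$.\\
\textbf{No:} Every $S\subseteq X$ with $|S|\leq r/\eta$ has $\cov(S,\eta d)\leq\eta t$.
\medskip

\noindent An instance is \emph{regular} if every vertex in $Y$ has exactly $d$ neighbors.

\paragraph{Hardness from known gap problems.}
Two cases follow from (B) and (C) by a standard averaging argument.

\begin{lemma}\label{lem:known}
Fix $\eta$. \Gap$(\eta)$ has no polynomial-time algorithm
\begin{enumerate}
\item[i)] on instances with $d=r-1$ and $r\geq1/\eta$, assuming Almost-ETH, and
\item[ii)] on regular instances, assuming SSEH and $\mathrm P\neq\mathrm{NP}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a graph $H$ and an integer $r$ as in (B) or (C), with $\zeta<\eta^4/16$. For (B), put $d:=r-1$. We may assume $r\geq1/\eta$, since otherwise brute force takes polynomial time. Let $X$ and $Y$ be copies of $V(H)$, joined according to the edges of $H$, and let $t:=\lceil r/2\rceil$.

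In the first case of (B) or (C), some set $S$ of $r$ vertices induces a graph with maximum degree at most $d$ and average degree at least $(1-\eta/2)d$. At least half of its vertices have degree at least $(1-\eta)d$, so we have a yes-instance.

If we do not have a no-instance, then there are a set $S$ with $|S|\leq r/\eta$ and a set $C$ of between $\eta r/2$ and $r$ vertices that have at least $\eta d$ neighbors in $S$. Choose $U\subseteq V(H)$ containing $S$ and $C$ with $r\leq|U|\leq2r/\eta$. It spans at least $\eta^2rd/4$ edges. A random $r$-subset of $U$ retains each edge with probability at least $\eta^2/8$. Hence some $r$ vertices span at least $\eta^4rd/32>\zeta rd/2$ edges, which excludes the second case of (B) or (C).
\end{proof}

\paragraph{Regular instances without an expansion hypothesis.}
The main result of this section obtains the second case from Almost-ETH.

\begin{theorem}\label{thm:gap}
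Fix $\eta$. If \Gap$(\eta)$ can be solved in polynomial time on regular instances, then \textsc{3-Sat} with $m$ clauses can be solved in $2^{O(m^{0.93})}$ time, and so Almost-ETH fails. This holds even if yes-instances are required to have $\cov(S,d)\geq t$.
\end{theorem}

Like the reductions based on birthday repetition~\cite{AIM14,BKRW17,Man}, ours uses partial assignments as vertices. The neighbors of a partial assignment will be all short strings of its literals. To analyze an arbitrary set $S$ of strings, we use $S$ to predict the next literal of a string from the previous ones. We show that an assignment with many neighbors in $S$ is predicted well by one of few weight functions on the literals. We also show that one weight function can predict only few assignments well.

We begin with the second statement. A \emph{partial assignment} is a set of literals without a complementary pair. It is \emph{valid} if it falsifies no clause. A 3-CNF formula with $N$ variables is \emph{$\gamma$-far}, where $0<\gamma\leq1$, if every valid partial assignment leaves at least $\gamma N$ variables unassigned. Let $\Sigma$ be the set of all $2N$ literals, and suppose that $N=gL$ for integers $g\geq2$ and $L$. Let $\cT$ be the set of valid partial assignments of size $L$, and let
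\[
  c:=\frac{\gamma}{192g^3}.
\]
The following lemma is a weighted counterpart of the counting argument in~\cite[Lemma~9]{Man}.

\begin{lemma}\label{lem:weights}
If the formula is $\gamma$-far and $w\colon\Sigma\to\mathbb R_{\geq0}$ has total weight $N$, then
\[
  \sum_{T\in\cT}\prod_{u\in T}w(u)\leq(N+1)\,e^{-cN}\binom NL .
\]
\end{lemma}
\begin{proof}
Denote the left-hand side by $Z$. Let $\tau:=1/(g-1)$, and let $w_x:=w(x)+w(\neg x)$ for each variable $x$. Draw a random partial assignment as follows. Independently for each $x$, include the literal $u\in\{x,\neg x\}$ with probability $\tau w(u)/(1+\tau w_x)$, and leave $x$ unassigned with the remaining probability. Let $\pi$ be the probability that the result is valid. Summing over the outcomes in $\cT$ gives $\tau^LZ\leq\pi\prod_x(1+\tau w_x)$.

The binomial distribution with parameters $N$ and $1/g=\tau/(1+\tau)$ has its mode at $L$. Hence $\binom NL\tau^L\geq(1+\tau)^N/(N+1)$. Dividing, we obtain
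\begin{equation}\label{eq:Z}
  \frac{Z}{\binom NL}\leq(N+1)\,\pi\prod_x\Bigl(1+\frac{w_x-1}{g}\Bigr).
\end{equation}

Call $x$ \emph{light} if $w_x<1/2$, and let $i$ be the number of light variables. The numbers $\xi_x:=(w_x-1)/g$ exceed $-1$ and sum to zero. We have $\ln(1+\xi_x)\leq\xi_x$ for all $x$, and $\ln(1+\xi_x)\leq\xi_x-\xi_x^2/2\leq\xi_x-1/(8g^2)$ for light $x$. So the product in~\eqref{eq:Z} is at most $e^{-i/(8g^2)}$.

For each variable that is not light, choose a literal of weight at least $w_x/2$. Let $T^*$ be the set of chosen literals. Each of them enters the random assignment with probability at least
\[
  \frac12\cdot\frac{\tau/2}{1+\tau/2}\geq\frac1{4g}.
\]
Take a maximal family of variable-disjoint clauses falsified by $T^*$, and let $j$ be its size. Unassigning the variables of these clauses makes $T^*$ valid, so $i+3j\geq\gamma N$. The random assignment falsifies these clauses independently, each with probability at least $(4g)^{-3}$. Thus $\pi\leq e^{-j/(64g^3)}$. The lemma follows from~\eqref{eq:Z} and
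\[
  \frac{i}{8g^2}+\frac{j}{64g^3}\geq\frac{i+3j}{192g^3}\geq cN .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:predict}
Let the formula be $\gamma$-far, let $\theta:=c/4$, and let $\ell>3/(\theta^3\eta)$ be an integer. If $S\subseteq\Sigma^\ell$ and $|S|\leq N^\ell/\eta$, then at most
\[
  (2N)^\ell\,(N+1)\,e^{-cN/2}\binom NL
\]
assignments $T\in\cT$ satisfy $|S\cap T^\ell|\geq\eta L^\ell$.
\end{lemma}
\begin{proof}
We may assume $S\neq\emptyset$. For a string $y$ over $\Sigma$ of length less than $\ell$, let $\mu_y(u)$ be the fraction of the strings in $S$ with prefix $y$ that continue with $u$. If there is no such string, let $\mu_y$ be uniform. Define
\[
  w_y(u):=(1-\theta)N\mu_y(u)+\theta/2 .
\]
There are at most $(2N)^\ell$ functions $w_y$, and each has total weight $N$. Say that $y$ \emph{predicts} $T\in\cT$ if
\[
  \frac1L\sum_{u\in T}\ln w_y(u)\geq-4\theta .
\]
In this case $\prod_{u\in T}w_y(u)\geq e^{-cL}\geq e^{-cN/2}$. By Lemma~\ref{lem:weights}, each $y$ predicts at most $(N+1)e^{-cN/2}\binom NL$ assignments. It remains to show $|S\cap T^\ell|<\eta L^\ell$ for every $T$ that no $y$ predicts.

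Fix such a $T$, draw $x=(x_1,\dots,x_\ell)$ uniformly from $T^\ell$, and let $\xi_j:=\ln w_{x_1\dots x_{j-1}}(x_j)$. If $x\in S$, then $\prod_j\mu_{x_1\dots x_{j-1}}(x_j)=1/|S|$, and therefore
\[
  \sum_{j=1}^\ell\xi_j\geq\ell\ln(1-\theta)+\ln\frac{N^\ell}{|S|}\geq-2\theta\ell-\ln\frac1\eta\geq-3\theta\ell .
\]
On the other hand, $\E[\xi_j\mid x_1,\dots,x_{j-1}]<-4\theta$ always holds, because $T$ is not predicted. So $x\in S$ implies that
\[
  M:=\sum_{j=1}^\ell\bigl(\xi_j-\E[\xi_j\mid x_1,\dots,x_{j-1}]\bigr)>\theta\ell .
\]

We bound the second moment of $M$. For all $w>0$ we have $(\ln w)^2\leq w+1/w$. Since $T$ consists of $L$ distinct literals, the average of any $w_y$ over $T$ is at most $N/L=g$. Together with $w_y\geq\theta/2$, this gives $\E\xi_j^2\leq g+2/\theta\leq3/\theta$. The summands of $M$ are martingale differences, so $\E M^2\leq3\ell/\theta$. By Chebyshev's inequality, $\Pr[x\in S]\leq3/(\theta^3\ell)<\eta$.
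\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply (A) to the given formula and delete unused variables. The number of clauses is then at least a third of the number $N$ of variables. Any completion of a valid partial assignment falsifies only clauses that contain one of its unassigned variables, and each variable occurs a bounded number of times. So, if the input is unsatisfiable, then the new formula is $\gamma$-far for a constant $\gamma$. Add unused variables until $N=g^{13}$ for an integer $g\geq2$; this changes $N$ and $\gamma$ by constant factors. If $g$ is below a suitable constant, we use brute force.

Let $L:=g^{12}$ and $\ell:=\lfloor3/(\theta^3\eta)\rfloor+1=O(g^9)$. We construct a regular instance as follows.
\begin{itemize}
\item Let $X:=\Sigma^\ell$ and $Y:=\cT$.
\item Join each $T\in\cT$ to all strings in $T^\ell$.
\item Set $r:=N^\ell$, $t:=\binom NL$, and $d:=L^\ell$.
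\end{itemize}
This takes $2^{O(L\log N)}$ time, which is $2^{O(m^{0.93})}$ since $N\leq m\log^{O(1)}m$ and $12/13<0.93$.

($\Rightarrow$) Let $T^*$ be a satisfying assignment and let $S:=(T^*)^\ell$, so that $|S|=r$. Each of the $t$ subsets of $T^*$ of size $L$ is valid and has all its $d$ neighbors in $S$.

($\Leftarrow$) Let the formula be $\gamma$-far and $|S|\leq r/\eta$. By Lemma~\ref{lem:predict},
\[
  \cov(S,\eta d)\leq(2N)^\ell(N+1)e^{-cN/2}\,t=e^{O(g^9\log g)-\Omega(g^{10})}\,t\leq\eta t .\qedhere
\]
\end{proof}

\section{Sublinear and intermediate budgets}

We now show that, for budgets polynomially separated from the tractable ones, $\fus$ gives the strongest possible worst-case protection.

\begin{theorem}\label{thm:hard}
Fix $s\geq2$ and $\alpha>0$. Let $\kappa(h)$ be computable in time polynomial in $h$, and suppose that
\begin{enumerate}
\item[i)] $h^\alpha\leq\kappa(h)\leq h^{1-\alpha}$ for all large $h$, or
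\item[ii)] $h^{1+\alpha}\leq\kappa(h)\leq h^{2-\alpha}$ for all large $h$.
\end{enumerate}
Assuming Almost-ETH, all five conservative and cautious variants are fully resistant for $\kappa$, even if the citation graph is acyclic. In case ii), the same follows from SSEH and $\mathrm P\neq\mathrm{NP}$.
\end{theorem}

First we turn bipartite graphs into profiles. As in~\cite[Theorem~7]{split}, we use parts whose versions all cite the same articles.

\begin{lemma}\label{lem:embed}
Let $0<\delta\leq1/(10s)$, and let $h_0$ and $k$ be integers such that $a:=\min\{p,h_0\}\geq1/\delta$. Let $G=(X,Y,E)$ be a bipartite graph in which each vertex of $Y$ has at most $(1-s\delta)h_0$ neighbors. In time polynomial in $h_0$ and the size of $G$, one can construct an acyclic profile with h-index $h_0$ and parts of size at most $s$ such that, for budget $k$:
\begin{enumerate}
\item[i)] If some $S\subseteq X$ with $|S|\leq p$ has $\cov(S,(1-3s\delta)a)\geq sa$, then $\opt\geq h_0+(1-5s\delta)\Gamma$.
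\item[ii)] If every $S\subseteq X$ with $|S|\leq k$ has $\cov(S,\delta a)\leq\delta a$, then $\opt=h_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j:=(s-1)\lfloor\delta a\rfloor\leq s\delta h_0$.
\begin{itemize}
\item For each $x\in X$, add a part $P_x$ of $s$ uncited articles.
\item For each $y\in Y$, add a singleton part $\{y\}$, cited by all articles of $P_x$ for each neighbor $x$ of $y$. Add citations from outside $W$ until $\fus_\cP(\{y\})=h_0-j$. This is possible by the degree bound.
\item Add $h_0-j$ \emph{strong} singleton parts with $sh_0$ citations from outside $W$ each.
\item Add $j$ singleton parts with $h_0$ citations from outside $W$ each.
\end{itemize}
The citation graph is acyclic, and the h-index is $h_0$.

For i), atomize $P_x$ for all $x\in S$, which is feasible. Let $h:=h_0-j+(s-1)\lceil(1-3s\delta)a\rceil\leq sh_0$. The strong articles and at least $sa$ articles of $Y$ have at least $h$ citations, and $h_0-j+sa\geq h$. So the gain is at least $(s-1)(1-4s\delta)a$. As $\delta a\geq1$, this is at least $(s-1)(1-5s\delta)(a+1)=(1-5s\delta)\Gamma$.

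For ii), take a feasible refinement and let $S$ be the set of all $x$ for which $P_x$ is split; then $|S|\leq k$. An article $y$ has more than $h_0$ citations only if it has more than $\lfloor\delta a\rfloor$ neighbors in $S$. There are at most $\lfloor\delta a\rfloor\leq j$ such articles. Including the strong ones, at most $h_0$ pieces have more than $h_0$ citations.
\end{proof}

It remains to scale an instance of \Gap{} to the prescribed budget. For sublinear budgets, copying vertices suffices. For intermediate budgets we must also adjust the ratio $r/d$, and we do so with the lines of an affine plane.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given $\varepsilon\in(0,1)$, choose a rational $0<\delta\leq\varepsilon/(10s)$ and let $\eta:=\delta^2/(32s^2)$. We reduce from \Gap$(\eta)$. Given an instance $(G,r,t,d)$, let $\nu$ be the maximum of $|X|$, $|Y|$, $r$, $t$, $d$, and a sufficiently large constant. Set
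\[
  h_0:=\nu^{\lceil4/\alpha\rceil}\qquad\text{and}\qquad k:=\kappa(h_0).
\]
Then $h_0^\alpha\geq\nu^4$ and $k/(2s)\leq p\leq k$. In each case we build, in polynomial time, a graph $G'$ to which Lemma~\ref{lem:embed} applies. Yes-instances will meet the condition of its part~i), and no-instances that of its part~ii).

\medskip\noindent\emph{Case i).}
By Lemma~\ref{lem:known}~i), we may assume $d=r-1$ and $r\geq1/\eta$. Here $\nu^4\leq k\leq h_0/\nu^4$ and $a=p$. Obtain $G'$ by taking $M:=\lfloor p/r\rfloor$ copies of each vertex in $X$ and $B:=\lceil sp/t\rceil\leq2sp/t$ copies of each vertex in $Y$. Copies are adjacent if their originals are. Copies of vertices in $Y$ have degree at most $\nu k\leq(1-s\delta)h_0$.

($\Rightarrow$) Take all copies of the vertices in a solution. These are at most $p$ vertices. At least $tB\geq sp$ vertices have at least $(1-\eta)(r-1)M\geq(1-\eta)^3p\geq(1-3s\delta)p$ neighbors among them.

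($\Leftarrow$) Let $G$ be a no-instance and let $S$ be a set of at most $k\leq4srM$ copies of vertices in $X$. Let $\sigma_x\in[0,1]$ be the fraction of the copies of $x$ that lie in $S$, so that $\sum_x\sigma_x\leq4sr$. Let $C\subseteq Y$ consist of the vertices whose copies have at least $\delta p$ neighbors in $S$. Then
\[
  \sum_{x\in X}\sigma_x\,|N_G(x)\cap C|\geq\delta r|C| .
\]
Let $S_0$ consist of the $\min\{4sr,|X|\}$ vertices of $X$ with the most neighbors in $C$. By the above, at least $\delta r|C|$ edges join $S_0$ and $C$. Hence at least $\delta|C|/(8s)$ vertices of $C$ have at least $\delta r/2\geq\eta d$ neighbors in $S_0$. Since $|S_0|\leq r/\eta$, we get $|C|\leq8s\eta t/\delta$. Thus $\cov(S,\delta p)=B|C|\leq16s^2\eta p/\delta\leq\delta p$.

\medskip\noindent\emph{Case ii).}
By Theorem~\ref{thm:gap} or Lemma~\ref{lem:known}~ii), we may assume that the instance is regular. Here $\nu^4h_0\leq k\leq h_0^2/\nu^4$ and $a=h_0$. Let $z:=pd/(rh_0)$ and choose a prime $q\in[z/2,z]$, which exists by Bertrand's postulate. Then
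\begin{equation}\label{eq:q}
  \nu^3/(4s)\leq q\leq h_0/\nu^3 .
\end{equation}
Let $M:=\lfloor(1-s\delta)h_0/(dq)\rfloor$ and $B:=\lceil sh_0/t\rceil\leq2sh_0/t$. Let $\Lambda_1,\dots,\Lambda_B$ run cyclically through the $q^2$ non-vertical lines of $\F_q^2$. Writing $[M]$ for $\{1,\dots,M\}$, define $G'$ as follows.
\begin{itemize}
\item The two sides are $X\times\F_q^2\times[M]$ and $Y\times[B]$.
\item The neighborhood of $(y,i)$ is $N_G(y)\times\Lambda_i\times[M]$.
\end{itemize}
Each $(y,i)$ has degree $d':=dqM$. By~\eqref{eq:q}, we have $(1-2s\delta)h_0\leq d'\leq(1-s\delta)h_0$. Moreover,
\begin{equation}\label{eq:size}
  rq^2M=p\cdot\frac qz\cdot\frac{d'}{h_0}\in[p/4,\,p].
\end{equation}

($\Rightarrow$) For a solution $S_0$, let $S:=S_0\times\F_q^2\times[M]$. Then $|S|\leq p$ by~\eqref{eq:size}. At least $tB\geq sh_0$ vertices have at least $(1-\eta)d'\geq(1-3s\delta)h_0$ neighbors in $S$.

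($\Leftarrow$) Let $G$ be a no-instance and $|S|\leq k$. By~\eqref{eq:size}, $|S|\leq8srq^2M$. Let $S_0$ be the set of all $x\in X$ for which $S$ contains at least a $\delta/4$-fraction of $\{x\}\times\F_q^2\times[M]$. Then $|S_0|\leq32sr/\delta\leq r/\eta$. So at most $\eta t$ vertices $y$ have $\eta d$ or more neighbors in $S_0$. They account for at most $\eta tB\leq\delta h_0/2$ vertices $(y,i)$.

Consider any other $y$. For $\omega\in\F_q^2$, let $\varphi(\omega)\in[0,1]$ be the fraction of $N_G(y)\times\{\omega\}\times[M]$ that lies in $S$. The mean of $\varphi$ is at most $\eta+\delta/4\leq\delta/2$. If $(y,i)$ has at least $\delta h_0$ neighbors in $S$, then the average of $\varphi$ on $\Lambda_i$ is at least $\delta$.

On a random non-vertical line, the second coordinates of the $q$ points are uniform and pairwise independent. So the average of $\varphi$ on the line has the same mean as $\varphi$ and variance at most $1/q$. By Chebyshev's inequality, at most $4q/\delta^2$ lines have average $\delta$ or more. Each line occurs at most $B/q^2+1$ times among the $\Lambda_i$. Summing over these $y$ and using~\eqref{eq:q}, we find at most
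\[
  \frac{4\nu}{\delta^2}\Bigl(\frac Bq+q\Bigr)=O(h_0/\nu^2)\leq\delta h_0/2
\]
further vertices with at least $\delta h_0$ neighbors in $S$. Hence $\cov(S,\delta h_0)\leq\delta h_0$.
\end{proof}

Combining this with the algorithms classifies all budgets that are powers of the h-index.

\begin{corollary}\label{cor:main}
Assume Almost-ETH. Fix $s\geq2$, a rational $\beta>0$, and a conservative or cautious variant with budget $k=\lfloor h_0^\beta\rfloor$. The variant is fully resistant if and only if $\beta\in(0,1)\cup(1,2)$. For $1<\beta<2$, no polynomial-time algorithm approximates the optimal h-index within a constant factor smaller than $s$, whereas the unchanged profile has h-index at least $\lfloor\opt/s\rfloor$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:hard} gives full resistance in the two ranges. For $\beta=1$, Theorem~\ref{thm:alg} with $\varepsilon=1/3$ finds a positive gain whenever a gain of $2\Gamma/3$ is possible. For $\beta\geq2$, apply Proposition~\ref{prop:quad}. For $1<\beta<2$, the yes-instances constructed above have $\opt\geq h_0+(1-\varepsilon)(s-1)h_0$. If $\varepsilon$ is small enough, an approximation with a factor smaller than $s$ raises their h-index and so recognizes them. The last claim is Lemma~\ref{lem:gain}.
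\end{proof}

\section{Conclusion}

For merges of bounded size, the protection offered by $\fus$ depends on the manipulator's restraint. If she may split freely, or if her profile has only $O(h_0)$ articles, then she can get arbitrarily close to the optimal h-index in polynomial time. For the budgets of Theorem~\ref{thm:hard}, and assuming Almost-ETH, even a nearly maximal gain can be impossible to detect efficiently.

Both statements are asymptotic. The exponent of our scheme grows with $s$ and $1/\varepsilon$, and we have not tested it on data. The hard profiles need only two versions per article, but they contain far more articles and self-citations than real ones.

Three questions remain open. Does Theorem~\ref{thm:hard}~ii) follow from $\mathrm P\neq\mathrm{NP}$ alone? What happens for budgets that differ from $h_0$ or $h_0^2$ by an unbounded but subpolynomial factor? And is there an approximation scheme for $k=ch_0^2$ with a small constant $c$, where we have only excluded full resistance?

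\begin{thebibliography}{99}

\bibitem{AIM14} S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz. AM with multiple Merlins. In \emph{Proc.\ CCC}, 2014.

\bibitem{AK00} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237:123--134, 2000.

\bibitem{AKK99} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{Journal of Computer and System Sciences}, 58(1):193--210, 1999.

\bibitem{Bar15} S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. In \emph{Proc.\ STOC}, 2015.

\bibitem{split} R.~van Bevern, C.~Komusiewicz, H.~Molter, R.~Niedermeier, M.~Sorge, and T.~Walsh. h-Index manipulation by undoing merges. arXiv:1604.04827. Extended abstract in \emph{Proc.\ ECAI}, 2016.

\bibitem{merge} R.~van Bevern, C.~Komusiewicz, R.~Niedermeier, M.~Sorge, and T.~Walsh. H-index manipulation by merging articles: Models, theory, and experiments. \emph{Artificial Intelligence}, 240:19--35, 2016.

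\bibitem{BKRW17} M.~Braverman, Y.~K. Ko, A.~Rubinstein, and O.~Weinstein. ETH hardness for Densest-$k$-Subgraph with perfect completeness. In \emph{Proc.\ SODA}, 2017.

\bibitem{CDM17} E.~Chlamt\'a\v{c}, M.~Dinitz, and Y.~Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In \emph{Proc.\ SODA}, 2017. arXiv:1611.07866.

\bibitem{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54(3), 2007.

\bibitem{FP10} P.~Faliszewski and A.~D. Procaccia. AI's war on manipulation: Are we winning? \emph{AI Magazine}, 31(4):53--64, 2010.

\bibitem{Hir05} J.~E. Hirsch. An index to quantify an individual's scientific research output. \emph{PNAS}, 102(46):16569--16572, 2005.

\bibitem{KM26} Karthik C.~S. and D.~Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean $k$-means. arXiv:2611.14892, 2026.

\bibitem{KA13} B.~de Keijzer and K.~R. Apt. The H-index can be easily manipulated. \emph{Bulletin of the EATCS}, 110:79--85, 2013.

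\bibitem{Man} P.~Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph. arXiv:1611.05991, version of October 2026.

\bibitem{Nov62} A.~B.~J. Novikoff. On convergence proofs on perceptrons. In \emph{Proc.\ Symposium on the Mathematical Theory of Automata}, 1962.

\bibitem{PE16} C.~Pavlou and E.~Elkind. Manipulating citation indices in a social context. In \emph{Proc.\ AAMAS}, 2016.

\bibitem{RS10} P.~Raghavendra and D.~Steurer. Graph expansion and the Unique Games Conjecture. In \emph{Proc.\ STOC}, 2010.

\bibitem{Yang} Y.~Yang. How hard is it to impact the impact of your paper? arXiv:2607.22737, 2026. Preliminary version in \emph{Proc.\ IJCAI}, 2024.

\end{thebibliography}

\end{document}
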